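\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cJ{{\mathcal J}}

\begin{document}

\title{A Lindeberg--Feller Theorem for Cram\'er Type\\ Moderate Deviations of Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
We consider sums of fields of independent centered random variables with finite total variance, and ask when they have a Cram\'er type tail expansion on a prescribed range $[0,c_n]$, $c_n\to\infty$. We prove that the expansion holds, with the summands remaining negligible conditionally on the deviation, if and only if two explicit quantities of Lindeberg and Feller type tend to zero. When both are small, the first one bounds the relative error. No exponential moment is required, and the main theorem of Beknazaryan, Sang and Xiao (2019) is a special case. For linear random fields with semi-exponential innovations, and with nonnegative coefficients or symmetric innovations, we find the end of the range, including the constant.\\

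\noindent Keywords: Cram\'er type moderate deviation, Lindeberg condition, linear random field, necessary and sufficient condition, semi-exponential tail.\\

\noindent {\textit{MSC 2020 subject classification}: 60F10, 60G50, 60G60}

\section{Introduction}

In this paper we look for the exact conditions under which a Cram\'er type moderate deviation theorem holds for the sum of a field of independent random variables. Partial sums of linear random fields, with short or long memory, are sums of this kind. For the central limit theorem the corresponding question is settled by the theorem of Lindeberg and Feller: asymptotic normality, together with negligibility of the summands, is equivalent to one explicit condition. We prove a statement of the same form for the relative error of tail probabilities.

Let $S_n$ be a sum of independent centered random variables, let $B_n$ be its variance, and put $F_n(x)=P(S_n<x\sqrt{B_n})$. The simplest moderate deviation statement on a range $[0,c_n]$ is
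\begin{equation}\label{normal}
\lim_{n\to\infty}\ \sup_{0\le x\le c_n}\bigg|\frac{1-F_n(x)}{1-\Phi(x)}-1\bigg|=0,
\end{equation}
where $\Phi$ is the standard normal distribution function. On wider ranges a correction is needed. For $n$ i.i.d.\ summands whose moment generating function is finite near the origin, the theorem of Cram\'er (1938), in the form given in Petrov (1975, Chapter VIII), states that
\begin{equation}\label{classical}
\frac{1-F_n(x)}{1-\Phi(x)}=\exp\bigg\{\frac{x^3}{\sqrt n}\lambda\Big(\frac{x}{\sqrt n}\Big)\bigg\}\bigg(1+O\Big(\frac{1+x}{\sqrt n}\Big)\bigg),\qquad 0\le x=o(\sqrt n),
\end{equation}
with a power series $\lambda$. The exponent in \eqref{classical} can be large, but its second derivative tends to zero. We take this feature as a definition. We say that $S_n$ has a \emph{Cram\'er expansion on $[0,c_n]$} if there are functions $R_n\in C^2[0,c_n]$ such that, uniformly on $[0,c_n]$,
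\begin{equation}\label{CE}
\frac{1-F_n(x)}{1-\Phi(x)}=e^{R_n(x)}\big(1+o(1)\big),\qquad |R_n(0)|+|R_n'(0)|+|R_n''(x)|\to0 .
\end{equation}
Both \eqref{normal} and \eqref{classical} are of this form.

Many sufficient conditions are known. Beknazaryan, Sang and Xiao (2019) considered fields whose cumulant generating functions are analytic in a disc of radius $H_n$, with bounds that add up to $O(B_nH_n^2)$. They proved \eqref{classical} with $H_n\sqrt{B_n}$ in place of $\sqrt n$ and applied it to linear random fields. For related results under exponential moment conditions see H\"oglund (1979), Sakhanenko (1991) and Fan, Grama and Liu (2015). The method of cumulants (Saulis and Statulevi\v{c}ius (1991), D\"oring, Jansen and Schubert (2022)) also reaches semi-exponential tails, with a larger error term. Under polynomial moments the range is logarithmic; see Rubin and Sethuraman (1965) and Frolov (2005), and, for linear processes and fields, Peligrad et al.\ (2014) and Sang and Xiao (2018). Recent work has mostly concerned dependent summands, for instance Fang and Koike (2023), Liu and Zhang (2023), Liu, Liu and Lu (2026) and Jirak (2026).

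Less is known about necessity. For i.i.d.\ summands, conditions that are necessary and sufficient, or nearly so, go back to Linnik (see Ibragimov and Linnik (1971)), S.~V. Nagaev (1965), Osipov (1972) and Rozovskii (1993). Converse results in narrow ranges were given by Slastnikov (1978) and Amosova (1979). These are the results closest to ours. We are not aware of an earlier criterion that applies to general triangular arrays and to an arbitrary sequence $c_n\to\infty$.

The purpose of this paper is to give such a criterion, assuming only independence, zero means and $B_n<\infty$. We introduce a Lindeberg type quantity $\cL_n(x)$ and a Feller type quantity $\cN_n(x)$, both computed from the distributions of the individual summands. Theorem \ref{T1} shows that, whenever they are smaller than an absolute constant, Cram\'er's formula holds with relative error $O(\cL_n(x))$. This contains the main theorem of Beknazaryan, Sang and Xiao (2019), with the same range and error. Theorem \ref{T2} shows that the hypothesis cannot be weakened for negligible summands: a Cram\'er expansion on $[0,c_n]$, with any functions $R_n$, holds together with conditional negligibility if and only if $\cL_n(c_n)+\cN_n(c_n)\to0$. The two implications concern the same $c_n$, with no loss at the end of the range. In particular we obtain a criterion for \eqref{normal}. For identically distributed summands the negligibility requirement can be dropped, but in general it cannot.

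The direct part combines truncation with the conjugate method, an approach used by S.~V. Nagaev (1965), Feller (1969) and Rozovskii (1993), among others. Under our conditions the Berry--Esseen inequality for the conjugate distribution is too crude, and we use instead the band-limited majorants of Graham and Vaaler (1981). The converse examines the first point at which $\cL_n+\cN_n$ ceases to be small. There the conjugate distribution has an infinitely divisible limit, about which \eqref{CE} gives information on a half-line only, and a convexity argument shows that this limit is normal. The idea that a half-line suffices to identify the normal law among infinitely divisible laws is due to Rossberg (1974); see also Riedel (1977).

We use the following notation. We write $u^+=\max(u,0)$ and $\E[X;E]=\E[X{\bf 1}_E]$. The standard normal density is $\varphi$, and $\delta_0$ is the unit mass at zero. The relation $a_n\sim b_n$ means that $a_n/b_n\to1$, and $\Gamma_n^d=[-n,n]^d\cap\Z^d$. The main results are stated in Section \ref{main}. Section \ref{application} treats linear random fields and kernel regression, and Section \ref{proof} contains the proofs.

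\section{Main results}\label{main}

For each $n$, let $X_{nj}$, $j\in\Z^d$, be independent random variables with zero means. Put
\[
S_n=\sum_{j\in\Z^d}X_{nj},\qquad B_n=\sum_{j\in\Z^d}\E X_{nj}^2,\qquad \xi_{nj}=\frac{X_{nj}}{\sqrt{B_n}},\qquad Y_{nj}=\min(\xi_{nj},1),
\]
where we assume that $0<B_n<\infty$.

The conditions of Beknazaryan, Sang and Xiao (2019) admit summands that are not small but are close to normal. To include these, we allow a set $\cR_n\subset\Z^d$ of sites on which their hypotheses hold: for $j\in\cR_n$, the function $\log\E e^{zX_{nj}}$ is analytic and bounded in modulus by $c_{nj}$ in the disc $|z|<H_n$, and $C_n=\sum_{j\in\cR_n}c_{nj}<\infty$. Let
\[
\Delta_n=\frac{H_n\sqrt{B_n}}{1+C_n/(B_nH_n^2)},\qquad \cJ_n=\Z^d\setminus\cR_n .
\]
This involves no restriction, since one may always take $\cR_n=\emptyset$ and $H_n=\Delta_n=\infty$. That is the main case.

Define the truncated sum and its cumulant generating function by
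\[
W_n^*=\sum_{j\in\cR_n}\xi_{nj}+\sum_{j\in\cJ_n}Y_{nj},\qquad K_n(z)=\log\E e^{zW_n^*},\quad 0\le z<H_n\sqrt{B_n}.
\]
For $u\in\R$ let
\[
I_n(u)=\sup_{0\le z<H_n\sqrt{B_n}}\{zu-K_n(z)\},\qquad V_n(u)=I_n(u)+\log(2+u^+).
\]
For $s\ge1$, and for $x$ with $I_n(x)<\infty$, put
\begin{align*}
A_n(s)&=\frac{s}{\Delta_n}+\sum_{j\in\cJ_n}\Big(\E\big[Y_{nj}^2\,|e^{sY_{nj}}-1|\big]+\E\big[\xi_{nj}^2;\xi_{nj}>1\big]\Big),\\
f_n(s)&=\sup_{j\in\cJ_n}\E|e^{sY_{nj}}-1|,\\
J_n(x)&=\sum_{j\in\cJ_n}\E\big[e^{V_n(x)-V_n(x-\xi_{nj})};\xi_{nj}>1\big],
\end{align*}
an empty supremum being zero. The functions $A_n$ and $f_n$ are nondecreasing. Finally, for $x\ge0$ let $z_n(x)$ be the root of $K_n'(z)=x$, and set
\[
\cL_n(x)=A_n\big(1+z_n(x)\big)+J_n(x),\qquad \cN_n(x)=f_n\big(1+z_n(x)\big).
\]
If there is no root, both quantities are taken to be $+\infty$. The term $A_n$ is a Lindeberg sum on the scale $1/s$, with an exponential weight on the right. The term $J_n$ compares the chance of reaching $x$ with one large summand to the chance of reaching it without one.

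\begin{theorem}\label{T1}
There are absolute constants $\gamma_0>0$ and $C$ with the following property. If $x\ge0$ and $\cL_n(x)+\cN_n(x)\le\gamma_0$, then for all $0\le u\le x$
\begin{equation}\label{result}
\frac{1-F_n(u)}{1-\Phi(u)}=\exp\Big\{\frac{u^2}{2}-I_n(u)\Big\}\big(1+\theta\,\cL_n(x)\big),\qquad |\theta|\le C.
\end{equation}
Moreover, $R_n(u)=u^2/2-I_n(u)$ satisfies $|R_n(0)|+|R_n'(0)|+|R_n''(u)|\le C\cL_n(x)$ on $[0,x]$.
\end{theorem}

The left tail is covered by changing the signs of the $X_{nj}$. If $\cR_n=\Z^d$, then $J_n=f_n=0$, and \eqref{root} below gives $\cL_n(x)\le2(1+x)/\Delta_n$ whenever this bound is at most $\gamma_0$. In this case $u^2/2-I_n(u)$ is the usual Cram\'er series term. When $C_n=O(B_nH_n^2)$, the number $\Delta_n$ is of order $H_n\sqrt{B_n}$, and we recover Theorem 2.1 of Beknazaryan, Sang and Xiao (2019).

For the converse we need the analogue of asymptotic negligibility. Near $c_n$ the normal tail changes by a constant factor over a distance $1/c_n$, so this is the relevant scale. We call the field \emph{conditionally negligible up to $c_n$} if
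\begin{equation}\label{negl}
\lim_{n\to\infty}\ \sup_{j\in\cJ_n}\ \sup_{-\infty<x\le c_n}P\Big(|\xi_{nj}|>\frac{\eta}{c_n}\ \Big|\ S_n\ge x\sqrt{B_n}\Big)=0\qquad\hbox{for every }\eta>0 .
\end{equation}
The next theorem is our main result. Its condition on $\Delta_n$ is void when $\cR_n=\emptyset$.

\begin{theorem}\label{T2}
Let $c_n\to\infty$ and $c_n/\Delta_n\to0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $S_n$ has a Cram\'er expansion on $[0,c_n]$, and \eqref{negl} holds.
\item[(ii)] $\cL_n(c_n)+\cN_n(c_n)\to0$.
\end{itemize}
If they hold, one may take $R_n(x)=x^2/2-I_n(x)$ in \eqref{CE}.
\end{theorem}

For the uncorrected approximation \eqref{normal}, the criterion can be written without $z_n$ and $I_n$.

\begin{corollary}\label{C1}
Let $c_n\to\infty$ and $c_n/\Delta_n\to0$. Then \eqref{normal} and \eqref{negl} hold together if and only if
\begin{equation}\label{crit1}
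A_n(c_n)+f_n(c_n)\to0,\qquad \sup_{0\le z\le c_n}\Big|K_n(z)-\frac{z^2}{2}\Big|\to0
\end{equation}
and
\begin{equation}\label{crit2}
\sum_{j\in\cJ_n}\E\big[1-\Phi(c_n-\xi_{nj});\xi_{nj}>1\big]=o\big(1-\Phi(c_n)\big).
\end{equation}
\end{corollary}

For identically distributed summands, \eqref{negl} need not be assumed.

\begin{corollary}\label{C2}
Let $\cR_n=\emptyset$. Suppose that $N_n$ of the variables $X_{nj}$ have a common distribution, which may depend on $n$, and that the others vanish. If $c_n\to\infty$ and $c_n=o(\sqrt{N_n})$, then $S_n$ has a Cram\'er expansion on $[0,c_n]$ if and only if $\cL_n(c_n)\to0$.
\end{corollary}

In general the conditioning in \eqref{negl} cannot be removed. Let $y_n=c_n^{-1/2}$ and $p_n=e^{-\sqrt{c_n}/2}$, and let $S_n$ have variance one and two summands. One is $y_n(\chi_n-p_n)$, where $\chi_n$ is Bernoulli with mean $p_n$. The other is normal and is placed in $\cR_n$, with $H_n=c_n^2$. The first summand has standard deviation $o(1/c_n)$. Conditioning on $\chi_n$ gives \eqref{CE} with $R_n(x)=\log(1+p_ne^{xy_n})$, for which $0\le R_n''\le y_n^2/4$. Nevertheless $z_n(c_n)=c_n+o(1)$, so that $\cL_n(c_n)\ge(1+o(1))\,p_ny_n^2e^{c_ny_n}\to\infty$.

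\section{Applications}\label{application}

We now evaluate the criterion for linear random fields, and then note what it gives for kernel estimators.

\subsection{The range of the expansion for linear random fields}

Let $\varepsilon$ and $\varepsilon_i$, $i\in\Z^d$, be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $X_j=\sum_{i\in\Z^d}a_i\varepsilon_{j-i}$, where $\sum_ia_i^2<\infty$. Then
\begin{equation}\label{linear}
S_n=\sum_{j\in\Gamma_n^d}X_j=\sum_{j\in\Z^d}b_{nj}\varepsilon_j,\qquad b_{nj}=\sum_{i\in\Gamma_n^d}a_{i-j}.
\end{equation}
We take $X_{nj}=b_{nj}\varepsilon_j$ and $\cR_n=\emptyset$, and put
\[
D_n=\frac{\sqrt{B_n}}{\max_j|b_{nj}|}.
\]
Under the two-sided Cram\'er condition, Beknazaryan, Sang and Xiao (2019) obtained the range $x=o(D_n)$ with relative error $O((1+x)/D_n)$. For their short and long memory fields they showed that $D_n$ is at least of order $n^{d/2}$.

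Besides a one-sided Cram\'er condition, we consider semi-exponential right tails,
\begin{equation}\label{weibull}
\log P(\varepsilon>t)\sim-\kappa t^\beta\quad(t\to\infty),\qquad \kappa>0,\quad 0<\beta<1,
\end{equation}
for which we set
\[
c_n^*=\frac{2-\beta}{2-2\beta}\Big(2(1-\beta)\kappa D_n^\beta\Big)^{1/(2-\beta)}.
\]

\begin{theorem}\label{T3}
Let $S_n=\sum_jb_{nj}\varepsilon_j$ with square summable coefficients and $D_n\to\infty$. Suppose that all $b_{nj}$ are nonnegative or that $\varepsilon$ is symmetric.
\begin{itemize}
\item[(i)] Let $c_n\to\infty$, and assume either that
\begin{itemize}
\item[(a)] $\E e^{h\varepsilon}<\infty$ for some $h>0$, and $c_n=o(D_n)$, or that
\item[(b)] \eqref{weibull} holds, and $\limsup c_n/c_n^*<1$.
\end{itemize}
Then \eqref{CE} holds on $[0,c_n]$ with $R_n(x)=x^2/2-I_n(x)$. If also $\E|\varepsilon|^{2+r}<\infty$ for some $0<r\le1$, then the relative error is
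\begin{equation}\label{rate}
O\bigg((1+x)^r\,\frac{\sum_j|b_{nj}|^{2+r}}{B_n^{1+r/2}}\bigg)=O\bigg(\Big(\frac{1+x}{D_n}\Big)^r\bigg).
\end{equation}
\item[(ii)] If \eqref{weibull} holds and $\limsup c_n/c_n^*>1$, then $S_n$ has no Cram\'er expansion on $[0,c_n]$.
\item[(iii)] Suppose that $D_{n+1}=O(D_n)$ and that $S_n$ has a Cram\'er expansion on $[0,c_n]$ whenever $c_n\to\infty$ and $c_n=o(D_n)$. Then $\E e^{h\varepsilon}<\infty$ for some $h>0$.
\end{itemize}
\end{theorem}

Thus, when $a_i\ge0$, the full range $o(D_n)$ requires nothing of the left tail beyond a finite variance. With a third moment, the error $O((1+x)/D_n)$ persists for semi-exponential innovations up to any fixed fraction of $c_n^*$ less than one. For equal coefficients, $c_n^*$ is the threshold found by A.~V. Nagaev (1969). In general it depends on the coefficients only through $D_n$, whatever the memory of the field.

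\subsection{Nonparametric regression}

Suppose that we observe $g(t_{nj})+X_j$, $j\in\Gamma_n^d$, at fixed design points $t_{nj}$, where $\{X_j\}$ is the linear random field above. Let $g_n(t)$ be a kernel estimator with weights $w_{nj}(t)\ge0$. Then
\[
g_n(t)-\E g_n(t)=\sum_{j\in\Z^d}b_{nj}(t)\varepsilon_j,\qquad b_{nj}(t)=\sum_{i\in\Gamma_n^d}w_{ni}(t)a_{i-j}.
\]
Theorem \ref{T3} does not use the special form of the coefficients in \eqref{linear}. It therefore applies to $g_n(t)-\E g_n(t)$ for each fixed $t$, provided that the corresponding $D_n$ tends to infinity and that $a_i\ge0$ for all $i$ or $\varepsilon$ is symmetric. This gives tail approximations for kernel estimators when the errors have no exponential moment.

\section{Proofs}\label{proof}

We usually omit the index $n$, but keep it in $B_n$, $C_n$, $H_n$ and $c_n$. Sums and suprema over $j$ run over $\cJ_n$. The letters $C$ and $c$ denote positive absolute constants which may change from line to line. They do not depend on $\gamma_0$, which is decreased a finite number of times. Put
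\[
W=\frac{S_n}{\sqrt{B_n}},\qquad U=\sum_{i\in\cR_n}\xi_{i},\qquad T(u)=P(W\ge u),\qquad T^*(u)=P(W^*\ge u),\qquad \overline H=H_n\sqrt{B_n}.
\]
The number $Z$ of indices $j\in\cJ_n$ with $\xi_j>1$ is almost surely finite. We have $W\ge W^*$, with equality if $Z=0$.

We use some elementary inequalities. For real $u$,
\begin{equation}\label{el1}
\tfrac12\min(1,|u|)\,e^{u^+}\le|e^u-1|\le\min(1,|u|)\,e^{u^+}.
\end{equation}
Since $Y_j\le1$, it follows that
\begin{equation}\label{el2}
A(s+1)\le4eA(s),\qquad f(s+1)\le4ef(s)\qquad(s\ge1).
\end{equation}
The function $\omega_t(y)=y^2\min(1,|ty|)$ satisfies, for any square integrable $X$,
\begin{equation}\label{el3}
\omega_t(y+y')\le8\omega_t(y)+8\omega_t(y'),\qquad \omega_t\big(\sqrt{\E X^2}\big)\le3\,\E\,\omega_t(X).
\end{equation}
For the second inequality, restrict the expectation to $\{X^2\ge\E X^2/2\}$. We also need a smoothing inequality.

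\begin{lemma}\label{smooth}
Let $X$ have characteristic function $\phi$, and let $p$ be a bounded probability density with characteristic function $\widehat p$. For $z\ge0$ and $\tau>0$,
\[
\bigg|\E[e^{-zX};X\ge0]-\int_0^\infty e^{-zy}p(y)\,dy\bigg|\le\frac{2\pi\|p\|_\infty}{\tau}+\int_{-\tau}^{\tau}\Big(\frac1{|z+it|}+\frac1\tau\Big)|\phi(t)-\widehat p(t)|\,dt .
\]
\end{lemma}

\noindent\textit{Proof.} Graham and Vaaler (1981) constructed, for every $\lambda>0$, a continuous integrable majorant and minorant of $e^{-\lambda y}{\bf 1}\{y\ge0\}$ whose Fourier transforms vanish outside $[-2\pi,2\pi]$ and whose integrals are $(1-e^{-\lambda})^{-1}$ and $(e^\lambda-1)^{-1}$. Here $\widehat g(t)=\int e^{ity}g(y)\,dy$. The two integrals differ by one. For $z>0$, a dilation therefore gives functions $g_-\le e^{-zy}{\bf 1}\{y\ge0\}\le g_+$ with $\int(g_+-g_-)=2\pi/\tau$, whose transforms vanish outside $[-\tau,\tau]$. In particular $|\widehat g_\pm(t)|\le|z+it|^{-1}+2\pi/\tau$. By Fourier inversion,
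\[
\E g_\pm(X)-\int g_\pm p=\frac1{2\pi}\int_{-\tau}^\tau\widehat g_\pm(-t)\big(\phi(t)-\widehat p(t)\big)\,dt .
\]
Also $\int g_\pm p$ differs from $\int_0^\infty e^{-zy}p(y)\,dy$ by at most $2\pi\|p\|_\infty/\tau$. This proves the lemma for $z>0$, and we let $z\downarrow0$ for the remaining case. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{T1}}

\medskip

In Steps 1--3, $s\ge1$ is any number such that
\begin{equation}\label{small}
A(s)+f(s)\le\gamma_0 .
\end{equation}
We write $A=A(s)$ and $f=f(s)$, and note that $A>0$. Put
\[
\alpha_j=\E\big[Y_j^2|e^{sY_j}-1|\big],\quad f_j=\E|e^{sY_j}-1|,\quad v_j=\E Y_j^2,\quad \rho_j=\E[\xi_j^2;\xi_j>1],\quad \rho=\sum_j\rho_j .
\]

\noindent\textbf{Step 1: Moments under the conjugate measure}

\medskip

\noindent The cumulant generating function $L_U$ of $U$ is analytic and bounded by $C_n$ in $|w|<\overline H$. By Cauchy's inequality,
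\begin{equation}\label{LU}
|L_U'''(w)|\le48C_n/\overline H^{\,3}\le48/\Delta\qquad(|w|\le\overline H/2).
\end{equation}
By \eqref{small}, $s\le\gamma_0\Delta\le\overline H/4$. For $z\ge0$ let $G_j=\E e^{zY_j}$. We have $-\rho_j\le\E Y_j\le0$, so $G_j\ge e^{-z}$ and $0\le(\log G_j)''\le e^{2z}v_j$. Hence the series $\sum_j\log G_j$ may be differentiated twice term by term. By uniform integrability, $K=L_U+\sum_j\log G_j$.

Fix $0\le z\le s$ and let $\overline\E$ denote expectation under the measure $e^{zW^*-K(z)}\,dP$. Under this measure $U$ and the $Y_j$ remain independent. Let $\overline m_j$ and $\overline\sigma_j^2$ be the new mean and variance of $Y_j$. We have $|G_j-1|\le f_j\le1/2$. By the Cauchy--Schwarz inequality, $|\E Y_je^{zY_j}|\le\rho_j+\sqrt{\alpha_jf_j}$. Therefore
\begin{equation}\label{moments}
\overline m_j^{\,2}\le C(\rho_j+\alpha_jf_j),\qquad \big|\overline\sigma_j^2-\E Y_j^2e^{zY_j}\big|\le C\big(\rho_j+(v_j+\alpha_j)f_j\big).
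\end{equation}
Splitting $f_j$ according to whether $Y_j^2>v_j$, and using \eqref{el1} and \eqref{el3}, we find
\[
v_jf_j\le\alpha_j+v_j\min\big(1,e^{s\sqrt{v_j}}-1\big)\le\alpha_j+2\omega_s(\sqrt{v_j})\le13\alpha_j .
\]
Introduce the measure $\nu$ on $(-\infty,1]$ and its Laplace transform,
\[
\nu(dy)=\E U^2\,\delta_0(dy)+\sum_jy^2P(Y_j\in dy),\qquad k(z)=\int e^{zy}\,\nu(dy).
\]
Then $1-\rho\le k(0)\le1$ and $|k(z)-1|\le A$. Summing \eqref{moments} and using \eqref{LU}, we obtain for $0\le z\le s$
\begin{equation}\label{K2}
|K''(z)-1|\le CA,\qquad -A\le K'(0)\le0,
\end{equation}
and also
\begin{equation}\label{Kk}
|K''(z)-k(z)|\le C(f+\rho+s/\Delta).
\end{equation}
In particular $1/2\le K''\le2$ on $[0,s]$. Consequently,
\begin{equation}\label{root}
\hbox{if \eqref{small} holds with $s=2x+2$, then $z(x)$ exists and $z(x)\le2x+1$.}
\end{equation}

\noindent\textbf{Step 2: The characteristic function under the conjugate measure}

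\medskip

\noindent Let $\phi(t)=\overline\E e^{it(W^*-K'(z))}$ and $\phi_j(t)=\overline\E e^{it(Y_j-\overline m_j)}$. Put
\[
\ell_j(t)=\overline\E\,\omega_t(Y_j),\qquad \ell(t)=|t|/\Delta+\sum_j\ell_j(t).
\]
Let $Y_j'$ be an independent copy of $Y_j$ under the conjugate measure. By \eqref{el3}, each of $\omega_t(\overline m_j)$, $\omega_t(\overline\sigma_j)$, $\overline\E\,\omega_t(Y_j-\overline m_j)$ and $\overline\E\,\omega_t(Y_j-Y_j')$ is at most $C\ell_j(t)$. Taylor's formula, applied to $\phi_j$, to $e^{-\overline\sigma_j^2t^2/2}$ and to $|\phi_j|^2$, gives
\[
\big|\phi_j(t)-e^{-\overline\sigma_j^2t^2/2}\big|\le Ct^2\ell_j(t),\qquad |\phi_j(t)|\le\exp\big\{-\overline\sigma_j^2t^2/2+Ct^2\ell_j(t)\big\}.
\]
By \eqref{LU}, the factor of $\phi$ that comes from $U$ equals $\exp\{-L_U''(z)t^2/2+O(|t|^3/\Delta)\}$ for $|t|\le\overline H/4$. Thus
\begin{equation}\label{modulus}
|\phi(t)|\le\exp\big\{-K''(z)t^2/2+Ct^2\ell(t)\big\}\qquad(|t|\le\overline H/4).
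\end{equation}
By \eqref{el1}, $\ell(t)\le4A\max(1,|t|/s)$. Taking $t=1$ shows that $\omega_1(\overline\sigma_j)\le CA$, so $\overline\sigma_j^2\le1/10$ for all $j$. Replacing the factors of $\phi$ by the normal ones, one at a time, we get for $|t|\le\overline H/4$
\[
\big|\phi(t)-e^{-K''(z)t^2/2}\big|\le Ct^2\ell(t)\exp\Big\{-\Big(K''(z)-\frac1{10}\Big)\frac{t^2}2+Ct^2\ell(t)\Big\}.
\]
Let $\tau=\gamma_1s/A$, where $\gamma_1$ is a small absolute constant and $\gamma_0\le\gamma_1$. Then $s\le\tau\le\overline H/4$, and $\ell(t)\le4\gamma_1$ for $|t|\le\tau$. Together with \eqref{K2} this yields
\begin{equation}\label{cf}
\big|\phi(t)-e^{-t^2/2}\big|\le CA\,(t^2+|t|^3)\,e^{-t^2/4}\qquad(|t|\le\tau).
\end{equation}

\noindent\textbf{Step 3: The tail of the truncated sum}

\medskip

\noindent Let $\psi(z)=\int_0^\infty e^{-zy}\varphi(y)\,dy=e^{z^2/2}(1-\Phi(z))$. For $z\ge0$ we have $c\le(1+z)\psi(z)\le C$ and $|\psi'(z)|\le C(1+z)^{-2}$. If $u=K'(z)$ with $0\le z\le s$, then
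\[
T^*(u)=e^{-I(u)}\,\overline\E\big[e^{-z(W^*-u)};W^*\ge u\big].
\]
By Lemma \ref{smooth} and \eqref{cf}, the expectation differs from $\psi(z)$ by at most $CA/(1+z)$. By \eqref{K2}, $|u-z|\le CA(1+z)$. Hence
\begin{equation}\label{Tstar}
T^*(u)=e^{-I(u)}\psi(u)\big(1+O(A)\big)\qquad(0\le u\le K'(s)).
\end{equation}
The function $I$ vanishes to the left of $K'(0)$. On $[K'(0),K'(s)]$ its derivative is the inverse of $K'$. So \eqref{K2} gives
\begin{equation}\label{I2}
I(0)+I'(0)\le CA,\qquad |I''(u)-1|\le CA\quad(0\le u\le K'(s)).
\end{equation}
It follows that
\begin{equation}\label{order}
c\,e^{-V(u)}\le T^*(u)\le Ce^{-V(u)}\qquad(-\infty<u\le K'(s)).
\end{equation}
On $(-\infty,K'(s)]$ the function $V$ is convex and nondecreasing, with slope at most $s+1/2$. On $(0,K'(s))$ it satisfies $V''\ge1/2-1/4=1/4$.

\bigskip

\noindent\textbf{Step 4: Leaving out summands}

\medskip

\noindent From now on $x$ is as in the theorem and $s=1+z(x)$. Then \eqref{small} holds, $K'(s)\ge x+1/2$, and $x/2\le s\le2x+2$. Put $w_u(y)=e^{V(u)-V(u-y)}$. By convexity, for $u\le x$ and $y,y'\ge0$,
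\begin{equation}\label{w1}
w_u(y+y')\le w_u(y)\,w_u(y'),\qquad w_u(y)\le w_x(y)\le e^{sy}.
\end{equation}
In particular $J(u)\le J(x)$. Since $I'$ has Lipschitz constant at most $2$, and since $V'(u)-V'(u-y)\ge1/4$ for $1<u\le x$ and $y\ge1$, we also have
\begin{equation}\label{w2}
w_x(y)\ge e^{sy-2}\quad(0\le y\le1),\qquad J(u)\le e^{-(x-u)/4}J(x)\quad(1\le u\le x).
\end{equation}

For a finite set $Q\subset\cJ_n$ let $T_Q^*(u)=P(W^*-\sum_{j\in Q}Y_j\ge u)$, and write $T_j^*$ when $Q=\{j\}$. We have $P(Y_j<-1/s)\le2f_j\le1/2$. By independence and \eqref{order},
\begin{equation}\label{upper}
T_Q^*(u)\le2^{|Q|}\,T^*(u-|Q|/s)\le C\,9^{|Q|}e^{-V(u)}\qquad(u\le x+1/2).
\end{equation}
For a lower bound let $u\le x$ and $u'=u+1/(2s)$. By \eqref{upper} and \eqref{el1},
\begin{align*}
T^*(u')=\E\,T_j^*(u'-Y_j)&\le T_j^*(u)+Ce^{-V(u')}\,\E\big[e^{sY_j};Y_j>1/(2s)\big]\\
&\le T_j^*(u)+Cfe^{-V(u')}.
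\end{align*}
Since $f\le\gamma_0$ and $V(u')\le V(u)+1$, we conclude from \eqref{order} that
\begin{equation}\label{lower}
T_j^*(u)\ge c\,e^{-V(u)}\qquad(u\le x).
\end{equation}

\noindent\textbf{Step 5: The large summands}

\medskip

\noindent If $Q$ is the set of $j$ with $\xi_j>1$, then $W=W^*-\sum_{j\in Q}Y_j+\sum_{j\in Q}\xi_j$. By \eqref{upper} and \eqref{w1}, for $m\ge1$ and $u\le x$,
\begin{equation}\label{Zm}
P(W\ge u,\,Z=m)\le\sum_{|Q|=m}\E\Big[T_Q^*\Big(u-\sum_{j\in Q}\xi_j\Big);\ \min_{j\in Q}\xi_j>1\Big]\le Ce^{-V(u)}\frac{(9J(u))^m}{m!}.
\end{equation}
Summing over $m$, we get
\begin{equation}\label{TT}
0\le T(u)-T^*(u)\le P(W\ge u,\,Z\ge1)\le CJ(u)\,T^*(u)\qquad(u\le x).
\end{equation}
Since $T=1-F_n$, the theorem follows from \eqref{Tstar}, \eqref{I2} and \eqref{TT}. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{T2}}

\medskip

\noindent\textbf{Step 1: Sufficiency}

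\medskip

\noindent Assume (ii). Theorem \ref{T1} with $x=c_n$ gives the expansion. Let $s=1+z(c_n)\ge c_n/2$ and $u\le c_n$. By \eqref{TT}, \eqref{upper} and \eqref{w1},
\begin{align*}
P(|\xi_j|>\eta/c_n,\,W\ge u)&\le P(W\ge u,\,Z\ge1)+\E\big[T_j^*(u-Y_j^+);|Y_j|>\eta/c_n\big]\\
&\le CT(u)\Big(J(c_n)+\E\big[e^{sY_j^+};|Y_j|>\eta/c_n\big]\Big).
\end{align*}
By \eqref{el1}, the last expectation is at most $2\cN(c_n)/\min(1,\eta/2)$. This proves \eqref{negl}.

In the remaining steps we assume (i).

\bigskip

\noindent\textbf{Step 2: The classical Lindeberg condition}

\medskip

\noindent Consider the probability measures $\mu_n(dy)=\E U^2\delta_0(dy)+\sum_jy^2P(\xi_j\in dy)$, and let $\mu$ be a vague limit along a subsequence. Letting $x\to-\infty$ in \eqref{negl} shows that $\sup_j|\E e^{it\xi_j}-1|\to0$ for each $t$. Also $\sum_j|\E e^{it\xi_j}-1|\le t^2/2$. Together with \eqref{LU} this gives
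\[
\E e^{itW}=\exp\bigg\{\int\frac{e^{ity}-1-ity}{y^2}\,\mu_n(dy)+o(1)\bigg\}.
\]
The integrand is continuous and vanishes at infinity. So along the subsequence $W$ converges in law to a centered infinitely divisible variable $W_\infty$ with Kolmogorov measure $\mu$.

By \eqref{CE}, $P(W_\infty>u)=1-\Phi(u)$ for all $u>0$. Hence $\E e^{zW_\infty}$ is finite for $z>0$, and its logarithm is asymptotic to $z^2/2$ as $z\to\infty$. A finite exponential moment of an infinitely divisible law is given by the L\'evy--Khinchin formula at $t=-iz$ (Sato (1999), Theorem 25.17). Therefore
\[
\lim_{z\to\infty}\int\frac{e^{zy}-1-zy}{z^2y^2}\,\mu(dy)=\frac12 .
\]
The integrand tends to infinity for $y>0$, equals $1/2$ at $y=0$, and tends boundedly to zero for $y<0$. Thus $\mu(\{0\})=1$, and $\mu_n$ converges weakly to $\delta_0$ along the whole sequence. In particular
\begin{equation}\label{lind}
\rho\to0,\qquad \sup_jv_j\to0,
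\end{equation}
and $A(s)+f(s)\to0$ for every fixed $s$. By \eqref{root}, \eqref{I2} and the bound $J(x)\le e^{V(x)}\rho$, it follows that $\cL_n+\cN_n\to0$ uniformly on bounded intervals.

\bigskip

\noindent\textbf{Step 3: Selection of a critical point}

\medskip

\noindent Suppose that (ii) fails. Passing to a subsequence, we have $\cL_n(c_n)+\cN_n(c_n)>\gamma$ for some $\gamma\in(0,\gamma_0]$. Let
\[
x=x_n=\inf\{u\ge0:\ \cL_n(u)+\cN_n(u)\ge\gamma\}.
\]
Then $x\le c_n$, and $x\to\infty$ by Step 2. The function $\cL_n+\cN_n$ is continuous on the interval where $z_n(\cdot)$ exists. For $A$ and $J$ this follows from dominated convergence, and for $f$ from $|Y_j|e^{sY_j}\le e^s$. That interval contains $u+1/2$ whenever $\cL_n(u)+\cN_n(u)\le\gamma_0$. Hence
\begin{equation}\label{critical}
\cL_n(x)+\cN_n(x)=\gamma .
\end{equation}
Put $z=z_n(x)$ and $s=1+z$. All the estimates in the proof of Theorem \ref{T1} are available at $x$. Moreover $z\to\infty$, $s\le3c_n$ for large $n$, and $s/\Delta\to0$. We shall show that $f(s)$, $A(s)$ and $J(x)$ tend to zero along a further subsequence, which contradicts \eqref{critical}.

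We begin with $f$. By \eqref{lower}, \eqref{w2}, \eqref{order} and \eqref{TT},
\[
P(\xi_j>\eta/c_n,\,W\ge x)\ge\E\big[T_j^*(x-Y_j);Y_j>\eta/c_n\big]\ge c\,T(x)\,\E\big[e^{sY_j};Y_j>\eta/c_n\big].
\]
So \eqref{negl} implies that the last expectation tends to zero uniformly in $j$. The same is true of $P(Y_j<-\eta/c_n)$. Thus $\limsup f(s)\le e^{3\eta}-1$ for every $\eta>0$, that is,
\begin{equation}\label{fzero}
f(s)\to0 .
\end{equation}

\noindent\textbf{Step 4: The Lindeberg condition on the scale $1/z$}

\medskip

\noindent Let $\alpha(\zeta)=\int|e^{\zeta y}-1|\,\nu(dy)$, a nondecreasing function of $\zeta\ge0$. We claim that
\begin{equation}\label{half}
\alpha(z/2)\to0 .
\end{equation}
Comparing \eqref{CE} with \eqref{result}, we see that $I(u)-u^2/2+R_n(u)$ is bounded uniformly on $[0,x]$. If $[u-h,u+h]\subset[0,x]$ and $h\to\infty$, then
\[
I(u+h)-2I(u)+I(u-h)=h^2(1+o(1))+O(1),
\]
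so $I''=1+o(1)$ at some point of this interval. We apply this to the images of $[z/8,z/4]$ and $[z/2,z]$ under $K'$. By \eqref{Kk}, \eqref{lind} and \eqref{fzero}, we obtain points $\zeta_1\in[z/8,z/4]$ and $\zeta_2\in[z/2,z]$ with $k(\zeta_1)\to1$ and $k(\zeta_2)\to1$. Also $k(0)\to1$.

Since $k$ is convex and $\zeta_1\le\zeta_2/2\le4\zeta_1$, we have $k(\zeta_2/2)\ge1-o(1)$. Consequently
\[
\int\big(e^{\zeta_2y/2}-1\big)^2\nu(dy)=k(\zeta_2)-2k(\zeta_2/2)+k(0)\to0 .
\]
The integral of $(e^{\zeta_2y/2}+1)^2$ is bounded, so $\alpha(\zeta_2)\to0$ by the Cauchy--Schwarz inequality. This proves \eqref{half}. In particular $\nu(|y|\le\eta/z)\to1$ for every $\eta>0$.

\bigskip

\noindent\textbf{Step 5: A local limit theorem at the critical point}

\medskip

\noindent The measures $e^{zy}\nu(dy)$ have bounded mass and are supported by $(-\infty,1]$. By Step 4 they are tight. Along a subsequence they converge weakly to a measure $\overline\nu$, and Step 4 also gives $\overline\nu(\{0\})\ge1$.

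Consider the conjugate measure with parameter $z$. By \eqref{moments}, \eqref{lind} and \eqref{fzero},
\[
\sum_j\overline m_j^{\,2}\to0,\qquad \sum_j\overline\E Y_j^2\le C,\qquad \sup_j\overline\E Y_j^2\le2\sup_j(v_j+f_j)\to0 .
\]
Hence $\sum_j|\overline\E e^{itY_j}-1|^2\to0$ for each $t$. Since $\sup_j|G_j-1|\to0$, it follows with \eqref{LU} that
\[
\phi(t)\to\exp\bigg\{\int\frac{e^{ity}-1-ity}{y^2}\,\overline\nu(dy)\bigg\}.
\]
The limit is the characteristic function of the sum of a standard normal variable and an independent centered variable $W'$ with variance $\overline\nu(\R)-1$. This sum has the density
\begin{equation}\label{density}
p(h)=\E\,\varphi(h-W')=\varphi(h)\,\E\,e^{hW'-W'^2/2}.
\end{equation}

Fix $M\ge1$. For $|t|\le Mz$, \eqref{el1} gives
\[
\min(1,|ty|)\,e^{zy}\le4M|e^{zy/2}-1|+|e^{zy}-1|.
\]
So $\ell(t)\le Mz/\Delta+8M\alpha(z/2)+2\gamma_0\le3\gamma_0$ for large $n$. By \eqref{modulus}, $|\phi(t)|\le e^{-t^2/4}$ for these $t$. By dominated convergence, $\int_{|t|\le Mz}|\phi-\widehat p|\,dt\to0$.

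For fixed $h$ put $\Lambda_n(h)=ze^{I(x)+zh}$. Then
\[
\Lambda_n(h)\,T^*(x+h)=z\,\overline\E\big[e^{-z(W^*-x-h)};W^*\ge x+h\big].
\]
We apply Lemma \ref{smooth} with the density $p(\cdot+h)$ and with $\tau=Mz$. Letting $n\to\infty$ and then $M\to\infty$, we obtain
\begin{equation}\label{llt}
\Lambda_n(h)\,T^*(x+h)\to p(h).
\end{equation}

\noindent\textbf{Step 6: The limit is normal}

\medskip

\noindent For fixed $h\le0$ we have $\psi(x+h)\sim\psi(x)$ and $R_n(x+h)=R_n(x)+hR_n'(x)+o(1)$. So by \eqref{CE} there are affine functions $l_n$ such that
\begin{equation}\label{affine}
\Lambda_n(h)\,T(x+h)=\varphi(h)\exp\{l_n(h)+o(1)\}\qquad(h\le0).
\end{equation}
On the other hand, \eqref{TT} and \eqref{w2} give, for large $n$,
\[
T^*(x+h)\le T(x+h)\le(1+Ce^{h/4})\,T^*(x+h).
\]
In view of \eqref{llt}, $l_n(0)$ and $l_n(-1)$ are bounded, so we may assume that $l_n$ converges to an affine function $l$. The function $g=\log(p/\varphi)-l$ then satisfies
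\[
-Ce^{h/4}\le g(h)\le0\qquad(h\le0).
\]
By \eqref{density}, $g$ is convex, and it is strictly convex unless $W'$ is constant. A convex function that tends to zero at $-\infty$ is nonnegative. Therefore $g=0$ on $(-\infty,0]$.

This has two consequences. First, $W'$ is constant, so $k(z)\to\overline\nu(\R)=1$. By \eqref{half},
\[
\alpha(z)=k(z)-k(0)+2\int_{y<0}(1-e^{zy})\,\nu(dy)\le o(1)+4\alpha(z/2)\to0 .
\]
By \eqref{lind} and \eqref{el2}, this gives $A(s)\to0$. Second, \eqref{llt} and \eqref{affine} at $h=0$ give
\begin{equation}\label{same}
T(x)\sim T^*(x).
\end{equation}

\noindent\textbf{Step 7: The large summands}

\medskip

\noindent Since $W\ge W^*-Y_j+\xi_j$, it follows from \eqref{lower} that
\[
\E[Z;W\ge x]\ge\sum_j\E\big[T_j^*(x-\xi_j);\xi_j>1\big]\ge c\,J(x)e^{-V(x)}.
\]
By \eqref{Zm}, the event $Z\ge2$ contributes at most $CJ(x)^2e^{-V(x)}$ to the left side. As $J(x)\le\gamma_0$, we get $P(W\ge x,\,Z=1)\ge c\,J(x)e^{-V(x)}$. In the other direction, by \eqref{same}, \eqref{upper} and the bound $(e^s-1)P(\xi_j>1)\le\alpha_j$,
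\[
P(W\ge x,\,Z=1)\le T(x)-T^*(x)+\sum_jP(\xi_j>1)\,T_j^*(x-1)\le\big(o(1)+CA(s)\big)e^{-V(x)}.
\]
Hence $J(x)\to0$. This contradicts \eqref{critical} and completes the proof. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Corollary \ref{C1}}

\medskip

By Theorems \ref{T1} and \ref{T2}, \eqref{normal} and \eqref{negl} hold together if and only if
\begin{equation}\label{equiv}
\cL(c_n)+\cN(c_n)\to0\qquad\hbox{and}\qquad\sup_{0\le u\le c_n}|I(u)-u^2/2|\to0 .
\end{equation}
We use two facts. If functions and their second derivatives tend to zero uniformly on intervals of length at least one, then so do their first derivatives. And if $u=K'(z)$, then
\begin{equation}\label{dual}
\big(K(z)-z^2/2\big)+\big(I(u)-u^2/2\big)=-(z-u)^2/2 .
\end{equation}

Assume \eqref{equiv}. By \eqref{I2}, $I'(u)-u\to0$ uniformly on $[0,c_n]$, so $z(c_n)=c_n+o(1)$. This gives the first part of \eqref{crit1}. By \eqref{dual}, $K(z)-z^2/2$ tends to zero uniformly on $[z(0),z(c_n)]$, and so does its derivative. By \eqref{K2} this extends to $[0,c_n]$.

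Conversely, assume \eqref{crit1}. By \eqref{el2}, $A(c_n+2)+f(c_n+2)\to0$, so $K''\to1$ uniformly on $[0,c_n+2]$. Hence $K'(z)-z$ and $K(z)-z^2/2$ tend to zero uniformly there. Thus $z(c_n)=c_n+o(1)$, and by \eqref{dual} every requirement in \eqref{equiv} holds except possibly $J(c_n)\to0$.

In both cases $c\le e^{V(u)}(1-\Phi(u))\le C$ for $u\le c_n$ and large $n$. Therefore $J(c_n)\to0$ is equivalent to \eqref{crit2}. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Corollary \ref{C2}}

\medskip

Splitting according to whether $sY_j\le1$, we find
\begin{equation}\label{iid}
f(s)\le\frac{2s}{\sqrt{N_n}}+\frac{s^2A(s)}{N_n}.
\end{equation}
Suppose that $\cL(c_n)\to0$, and let $s=\min(1+z(c_n),\,2c_n+2)$. Then $A(s)+f(s)\to0$, and \eqref{root} shows that $s=1+z(c_n)$ for large $n$. So $\cN(c_n)\to0$, and Theorem \ref{T2} gives the expansion.

In the proof that (i) implies (ii), condition \eqref{negl} was used only twice. In Step 2 it gave $\sup_j|\E e^{it\xi_j}-1|\to0$, which now follows from $\E\xi_j^2\le1/N_n$. In Step 3 it gave \eqref{fzero}, which now follows from \eqref{iid}, since $s\le3c_n$ and $A(s)\le\gamma_0$ there. \hfill$\Box$

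\bigskip

\noindent{\bf Proof of Theorem \ref{T3}}

\medskip

We may assume that $\xi_j=q_j\varepsilon_j$ with $q_j=|b_{nj}|/\sqrt{B_n}$. Then $\max_jq_j=1/D_n$ and $\sum_jq_j^2=\sigma^{-2}$. Under \eqref{weibull}, minimizing $y/2+\kappa D_n^\beta y^{\beta-1}$ shows that
\begin{equation}\label{tangent}
c_n^*y-y^2/2\le\kappa(D_ny)^\beta\quad(y>0),\qquad\hbox{with equality at }\ y_n=\frac{2-2\beta}{2-\beta}\,c_n^* .
\end{equation}

(i) In case (a) let $g(t)=e^{ht/2}$. In case (b) we may assume that $c_n=\theta c_n^*$ with $0<\theta<1$, and we let $g(t)=\exp\{\theta'\kappa t^\beta\}$ with $\theta<\theta'<1$. In both cases $\E[(1+\varepsilon^+)^3g(\varepsilon^+)]<\infty$. For large $n$ and $1\le s\le2c_n+2$,
\[
e^{sY_j^+}\le g(\varepsilon_j^+).
\]
In case (a) this holds because $s=o(D_n)$. In case (b) it holds because $Y_j^+\le(\varepsilon_j^+/D_n)^\beta$ and $s=O(D_n^{\beta/(2-\beta)})=o(D_n^\beta)$. Put
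\[
E(s)=\sum_jq_j^2\,\E\big[\varepsilon^2\min(1,sq_j|\varepsilon|)\,g(\varepsilon^+)\big].
\]
By \eqref{el1}, $A(s)\le2E(s)$ and $f(s)\le\E[\min(1,s|\varepsilon|/D_n)\,g(\varepsilon^+)]$. Both bounds tend to zero at $s=2c_n+2$, by dominated convergence. By \eqref{root} and \eqref{I2}, we have $z(x)\le2x+1$ and $I'(x)=(1+o(1))x+o(1)$ uniformly on $[0,c_n]$. Also $V$ is convex on $(-\infty,c_n]$.

We claim that $w_x(y)\le g(D_ny)$ for $0\le x\le c_n$, $y\ge1$ and large $n$. By convexity it is enough to take $x=c_n$. In case (a) the claim follows from $w_x(y)\le e^{(2c_n+2)y}$. In case (b), for $1\le y\le c_n$, \eqref{tangent} gives
\[
V(c_n)-V(c_n-y)\le(1+o(1))\big(c_ny-y^2/2\big)\le(\theta+o(1))\,\kappa(D_ny)^\beta .
\]
For $y>c_n$ the left side exceeds its value at $y=c_n$ by at most $I(0)=o(1)$. This proves the claim.

On $\{\xi_j>1\}$ we have $D_n\xi_j\le\varepsilon_j$, so $J(x)\le E(1)$. Therefore $\cL(x)\le3E(2x+2)$ on $[0,c_n]$, and $\cN(x)\to0$ uniformly there. Theorem \ref{T1} gives the expansion. The inequality $\min(1,u)\le u^r$ gives \eqref{rate}.

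(ii) Note first that \eqref{CE} implies
\begin{equation}\label{logtail}
\log T(x)\sim-x^2/2\qquad\hbox{whenever }x\to\infty,\ x\le c_n .
\end{equation}
Choose $\theta>1$ so close to one that $x=\theta c_n^*\le c_n$ along a subsequence, and that the constant ratio $(x-y_n)/c_n^*$ is less than one. By part (i), \eqref{lower} applies at $x-y_n$, and $V(x-y_n)\sim(x-y_n)^2/2$. Taking $j$ with $q_j=1/D_n$, we get
\[
T(x)\ge P(\varepsilon>D_ny_n)\,T_j^*(x-y_n)\ge\exp\Big\{-(1+o(1))\Big(\kappa(D_ny_n)^\beta+\frac{(x-y_n)^2}{2}\Big)\Big\}.
\]
By \eqref{tangent}, the inner bracket equals $x^2/2-(\theta-1)c_n^*y_n$. This is a fixed multiple of $x^2$ smaller than $x^2/2$, which contradicts \eqref{logtail}.

(iii) We use the classical one-jump argument of Linnik. If $\E e^{h\varepsilon}=\infty$ for all $h>0$, there are $t_m\to\infty$ and $\theta_m\to0$ with $P(\varepsilon>t_m)=e^{-\theta_mt_m}$. Put $u_m=2\sqrt{\theta_mt_m}$, which tends to infinity. Let $n_m$ be the largest $n$ with $D_n\le t_m/(2u_m)$. After passing to a subsequence, $n_m$ is strictly increasing. Since $D_{n+1}=O(D_n)$, we have $u_m/D_{n_m}=O(\theta_m)\to0$.

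Define $c_{n_m}=u_m$, and $c_n=\sqrt{D_n}$ for the other $n$. Then $c_n\to\infty$ and $c_n=o(D_n)$. For $n=n_m$ choose $j$ with $q_j=1/D_n$. For large $m$, the event $\varepsilon_j>t_m$ implies $\xi_j>2c_n\ge c_n+2$. By Chebyshev's inequality, $P(W-\xi_j\ge-2)\ge3/4$. Hence $T(c_n)\ge\frac34e^{-c_n^2/4}$ for $n=n_m$, which contradicts \eqref{logtail}. \hfill$\Box$

\end{document}
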